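# Optimal Rates for Personalized and Private Peer-to-Peer Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that learns a classifier alone from $m$ examples incurs an excess error of order $m^{-1/2}$. We determine how much it can gain from its peers when every message sent over the network must be differentially private. For linear classifiers, decision trees and neural networks of fixed size on real-valued features, the optimal error is $m^{-3/4}$ up to a logarithmic factor. Collaboration therefore helps even though, without distributional assumptions, no accurate model from these classes can be published privately. The rate is attained with polynomially many peers that send one bit each, and no number of peers or rounds improves the exponent. More generally, every class definable in an o-minimal structure has one of three rates up to logarithms: $0$, $m^{-1}$ or $m^{-3/4}$. Outside this family, we exhibit a class of VC dimension at most two for which purely private collaboration gains only a constant factor.

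## 1 Introduction

Consider a population of patients whose wearable devices each learn to raise an alert from sensor readings. A single device sees few labeled events, so its classifier is inaccurate. The population as a whole has ample data, but the readings are sensitive and there may be no server that everyone trusts.

Bellet, Guerraoui, Taziki and Tommasi (2018) proposed a model for this situation. Agents communicate in a peer-to-peer network, everything they send is differentially private (DP) with respect to their records, and each ends up with a personal model. Their guiding question was whether agents can then do better than by learning alone. They designed a private coordinate descent algorithm, bounded its optimization error on a convex objective, and observed gains in linear classification experiments. This leaves open how much prediction error private collaboration can remove.

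For classification without distributional assumptions, known results suggest a pessimistic answer. Even a trusted curator cannot privately learn a threshold on the real line (Alon, Livni, Malliaris and Moran, 2019). This rules out any approach in which accurate models are published. The classical remedy is to use some public examples, but here every example is private.

In this paper, we show that agents can help each other nonetheless, and we determine by how much. The network cannot announce a good classifier, but it can tell each agent *where to look for one in its own sample*. We make three contributions. First, we turn this idea into a protocol with excess error $O(m^{-3/4}\log m)$ for every class definable in an o-minimal structure. This covers the usual parametric classifiers. Second, we prove a lower bound of $\Omega(m^{-3/4})$ for every class of infinite Littlestone dimension, against fully interactive protocols with any number of agents. Third, we classify the rates of all definable classes (Table 1) and show that, under pure privacy, the positive result fails for some VC classes.

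| Definable class | Example | Alone | With private peers |
|---|---|---|---|
| Finite representation dimension | single points | $m^{-1/2}$ | $0$ |
| Infinite representation dimension, finite Littlestone dimension | lines in $\mathbb R^2$ | $m^{-1/2}$ | $m^{-1}$ |
| Infinite Littlestone dimension | linear classifiers | $m^{-1/2}$ | $m^{-3/4}$ |

*Table 1: Optimal excess error with unlimited peers, up to logarithmic factors.*

Section 2 presents the setting and our protocol. Section 3 gives the lower bounds and the classification, and Section 4 discusses related work. All proofs are in the supplementary material.

## 2 Peer-to-Peer Personalized Learning with Shared Dictionaries

### 2.1 Problem Setting

Let $\mathcal C$ be a nonempty class of classifiers $\mathcal X\to\{\pm1\}$ of finite VC dimension. Each of $n$ agents holds an independent dataset $S_i$ of $m$ records drawn i.i.d. from a distribution $\mu_i$ on $\mathcal X\times\{\pm1\}$. We write
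$$\mathrm{err}_\mu(h)=\Pr_{(x,y)\sim\mu}[h(x)\ne y],\qquad \mathrm{exc}_\mu(h)=\mathrm{err}_\mu(h)-\inf_{f\in\mathcal C}\mathrm{err}_\mu(f).$$
For any class with at least two members, the minimax excess error of purely local learning is $\Theta(m^{-1/2})$. As is customary, we assume measurability throughout.

### 2.2 Privacy Model

A *protocol* runs for finitely many rounds and may use public coins, private coins and messages of any length. Its *transcript* $Z$ consists of the public coins and all messages. The transcript so far determines who speaks next. At the end, agent $i$ computes a classifier $h_i$ from $Z$, $S_i$ and its own coins, and keeps it on its device. We do not require $h_i\in\mathcal C$.

The protocol is *$(\epsilon,\delta)$-private* if, whenever two inputs differ in one record of one agent, their transcripts satisfy
$$\Pr[Z\in E]\le e^\epsilon\Pr[Z'\in E]+\delta\quad\text{for all events }E.$$
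This is the eavesdropping model of Bellet et al. (2018). Relaying a message has no privacy cost, so any connected network can simulate broadcast.

We fix $\epsilon\in(0,1]$ and call a protocol *admissible* if it is $(\epsilon,\delta)$-private with $\delta\le 1/(200nm^2)$. We study
$$\mathcal E_{\mathcal C}(m)=\inf_{n}\ \inf_{\text{admissible protocols}}\ \sup_\mu\ \max_i\ \mathbb E[\mathrm{exc}_\mu(h_i)],$$
where all agents have the same distribution $\mu$. This is the error that remains with an unlimited supply of perfectly similar peers. Lower bounds on it apply to every model of task relatedness that allows identical tasks.

### 2.3 Tame Classes

A *construction* is a finite sequence of classes on $\mathcal X$, all of finite VC dimension, in which each class $\mathcal F$ satisfies one of the following.

- **(T1)** $\mathcal F$ consists of one classifier.
- **(T2)** $\mathcal F$ is a union of earlier classes.
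- **(T3)** $\mathcal F=\{B(f_1,\dots,f_b):f_j\in\mathcal F_j\}$ for a fixed Boolean function $B$ and earlier classes $\mathcal F_j$.
- **(T4)** There is an earlier class $\mathcal H$ such that, for all $f,g\in\mathcal F$, some $h\in\mathcal H$ agrees with $f$ wherever $f\ne g$.

A class is *tame* if it is contained in the last class of a construction.

Rule (T4) eliminates a variable. Consider the linear classifiers $\mathrm{sign}(\theta_0+\theta_1x_1+\dots+\theta_px_p)$, with $\mathrm{sign}(0)=1$. For $j\ge1$, let $\mathcal L_j^\pm$ contain those whose last nonzero coefficient is $\theta_j=\pm1$, and let $\mathcal L_0^\pm$ contain the constant $\pm1$. If $f$ and $g$ lie in the same class $\mathcal L_j^\pm$, subtracting their coefficient vectors gives a suitable $h$ that involves only $x_1,\dots,x_{j-1}$. Linear classifiers are thus tame.

We call a class on $\mathbb R^p$ *definable* if its positive sets are the fibers $\{x:(x,\theta)\in A\}$ of a set $A$ definable in an o-minimal expansion of the real field (van den Dries, 1998). Examples include polynomial threshold functions of fixed degree, decision trees of fixed size, and networks of fixed architecture with ReLU or sigmoid units (Wilkie, 1996).

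**Proposition 1.** *Every definable class is tame.*

### 2.4 Privacy-Preserving Scheme

**The case of thresholds.** An agent sorts its sample and divides the ranks into about $\sqrt m$ overlapping windows. Let rule $j$ minimize the empirical error within window $j$. The rank of the best threshold fluctuates by about $\sqrt m$ from one sample to another, so one index $j$ suits all agents. The network finds it by privately comparing the validation errors of the rules. The window has probability mass $w\approx m^{-1/2}$, and learning within it costs about $\sqrt{w/m}=m^{-3/4}$.

For other classes we need a substitute for ranks. Fix a construction for $\mathcal C$ and let $s=\lfloor m/5\rfloor$. For $U\in\mathcal X^s$, let $\mathcal F|_U\subseteq\{\pm1\}^s$ be the set of patterns of $\mathcal F$ on $U$. The *type* of $U$ is the list of these sets for $\mathcal C$ and for all classes of the construction. A *word* is a map $R:\mathcal X^s\to\{\pm1\}^s$ that depends only on the type. Agents will agree on words that designate nearly the same classifier on all their samples.

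**Algorithm.** The network only estimates means of Boolean *queries*. A query is evaluated on the first $2s+1$ records of an agent, possibly with private coins. Each query goes to a fresh batch of agents, who broadcast their answers after flipping them with probability $1/(1+e^\epsilon)$.

- *Dictionary step.* Following the construction, the network builds a list of words that approximates every classifier to an accuracy $w$ close to $m^{-1/2}$ (Section A.3).
- *Selection step.* Each word $R$ defines a local rule. Given $s$ points $U$ and $s$ further labeled records $V$, the rule minimizes the error on $V$ over those $f\in\mathcal C$ whose pattern on $U$ differs from $R(U)$ in at most $3ws$ places. The network estimates the validation error of every rule and selects the best.
- *Local step.* Each agent applies the selected rule to its last $2s$ records.

A *symmetry* is a bijection $T$ of $\mathcal X$ such that $f\mapsto f\circ T$ permutes $\mathcal C$ and each class of the construction.

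**Theorem 1 (Privacy and utility).** *Let $\mathcal C$ be tame. There is a constant $C$ such that, for all $m\ge2$ and $n\ge m^C/\epsilon^2$, the following holds for the above protocol.*

1. *Each agent sends at most one bit. The transcript is $(\epsilon,0)$-private even under replacement of an agent's entire dataset.*
2. *Suppose that $\mu_i$ is the law of $(T_ix,y)$ for $(x,y)\sim\mu$, where the distribution $\mu$ and the symmetries $T_i$ are arbitrary and unknown. Then every agent obtains $h_i\in\mathcal C$ with*
$$\mathbb E[\mathrm{exc}_{\mu_i}(h_i)]\le C\,m^{-3/4}\log m.$$

Taking each $T_i$ to be the identity bounds $\mathcal E_{\mathcal C}(m)$. To reach excess error $\alpha$, an agent thus needs about $\alpha^{-4/3}$ records of its own instead of $\alpha^{-2}$.

The symmetries allow the agents to have very different optimal models. For linear classifiers, each agent may have its own offset and positive gain on each sensor. For decision trees, each sensor of each agent may be distorted by an arbitrary increasing bijection of $\mathbb R$.

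The constant $C$ depends on the class. With more peers, we can make the dependence of the error on the dimension explicit.

**Proposition 2 (Linear classifiers).** *For linear classifiers on $\mathbb R^p$ and $m\ge2$, we have $\mathcal E_{\mathcal C}(m)\le C\,p^{5/4}(\log m/m)^{3/4}$ with an absolute constant $C$.*

**Remark 1.** These results are statistical. We do not bound local computation, and the batches require more coordination than the asynchronous updates of Bellet et al. (2018).

## 3 Limits of Private Collaboration

### 3.1 Optimality of the Exponent

We call $\mathcal C$ *$k$-alternating* if, for every $\ell$, there are points $x_1,\dots,x_\ell$ on which $\mathcal C$ realizes every sequence that starts with $-1$ and changes sign exactly $k$ times. A class has infinite Littlestone dimension if and only if it is $1$-alternating. This is a result of Shelah; see Alon, Livni, Malliaris and Moran (2019). Linear classifiers on $\mathbb R^p$ are $p$-alternating, as witnessed by the points $(t,t^2,\dots,t^p)$.

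**Theorem 2 (Lower bound).** *If $\mathcal C$ is $k$-alternating and $m\ge k\ge1$, then $\mathcal E_{\mathcal C}(m)\ge\frac1{100}(k/m)^{3/4}$.*

The proof shows that ranks are essentially the only common language available. On a suitable part of the domain, an agent's predictions are almost independent of how its points interleave with those of its peers. The peers may convey the distribution exactly in terms of quantiles, but the agent still has to locate those quantiles.

**Remark 2 (Trusted computation).** A trusted party that answers each agent confidentially achieves $O(\log m/m)$ for every VC class. For agent $i$, it runs the semi-private learner of Alon, Bassily and Moran (2019), with $S_i$ as the public sample and all other records as the private sample. This learner needs $\mathrm{poly}(m)/\epsilon'$ private records at privacy level $\epsilon'$. Take $\epsilon'$ of order $\epsilon/\sqrt{n\log(1/\delta)}$ and $n$ large. By advanced composition (Dwork and Roth, 2014), the answers given to all agents other than $j$ are jointly DP in $S_j$. Bellet et al. (2018) suggested that secure computation, which emulates such a party, could improve accuracy. Theorem 2 shows that it improves the exponent.

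### 3.2 The Possible Rates

A class has *finite representation dimension* if, for some $K$, there is a random list of $K$ classifiers with the following property. For every $f\in\mathcal C$ and every distribution $\nu$ on $\mathcal X$, with probability at least $3/4$ the list contains an $h$ with $\nu(h\ne f)\le1/4$. Beimel, Nissim and Stemmer (2019) showed that this characterizes learnability by a purely private curator. They also showed that the error and the failure probability can then be made arbitrarily small by increasing $K$.

**Theorem 3 (Trichotomy).** *Let $\mathcal C$ have finite VC dimension and let $m\ge2$.*

- *(a) If its representation dimension is finite, then $\mathcal E_{\mathcal C}(m)=0$.*
- *(b) If its representation dimension is infinite and its Littlestone dimension is finite, then $\frac1{64m}\le\mathcal E_{\mathcal C}(m)\le C\frac{\log m}m$.*
- *(c) If its Littlestone dimension is infinite, then $\mathcal E_{\mathcal C}(m)\ge\frac1{100}m^{-3/4}$. If it is also tame, then $\mathcal E_{\mathcal C}(m)\le Cm^{-3/4}\log m$.*

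*Here $C$ depends only on $\mathcal C$.*

All three cases occur among definable classes. Indicators of points fall under (a) (Beimel, Nissim and Stemmer, 2019). Indicators of lines in $\mathbb R^2$ have finite Littlestone dimension and fall under (b). Indeed, finite representation dimension would give a constant-cost randomized protocol for point-line incidence (Feldman and Xiao, 2015), and no such protocol exists (Göös, Harms, Richter and Sofronova, 2026).

Our last result shows that Theorem 1 cannot be extended to all VC classes.

**Theorem 4 (Collaboration can be useless).** *There is a class of VC dimension at most $2$ on a countable domain with the following property. For all $n$ and $m$ and every $(\epsilon,0)$-private protocol, some common distribution $\mu$ has $\mathbb E[\mathrm{exc}_\mu(h_1)]\ge1/(16\sqrt m)$.*

## 4 Related Work

**Personalized and distributed learning.** Vanhaesebrouck, Bellet and Tommasi (2017) studied decentralized learning of personal models, and Bellet et al. (2018) added the privacy constraint considered here. Aliakbarpour et al. (2024) separate several notions of private personalization in the presence of a curator, through the number of users needed in high dimension. McGregor et al. (2010) showed that two private parties can be far less accurate than a curator. Their argument, like ours, uses the product structure of transcripts and the privacy of both sides. Our queries are the multi-sample statistical queries of Feldman and Ghazi (2017), answered by randomized response as in Kasiviswanathan et al. (2011).

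**DP in classification.** Finite Littlestone dimension is necessary (Alon, Livni, Malliaris and Moran, 2019) and sufficient (Bun, Livni and Moran, 2020) for learning by an approximately private curator. The closest work to ours is on semi-private learning (Beimel, Nissim and Stemmer, 2013; Alon, Bassily and Moran, 2019). There, $m$ public examples and unlimited private ones give error about $1/m$ for VC classes of infinite Littlestone dimension. That upper bound does not protect the $m$ examples, so it does not apply in our model. This left a gap between $m^{-1}$ and the local rate $m^{-1/2}$, which Theorems 1 and 2 close for tame classes. Parts (a) and (b) of Theorem 3 mainly adapt tools from these works.

**Techniques.** The use of Ramsey's theorem against private learners is due to Alon, Livni, Malliaris and Moran (2019). That bounded inner products cannot encode a long order is classical (Kwapień and Pełczyński, 1970). Dharangutte and Sanyal (2026, Lemma 10) use truncated densities to prove such a bound for a single private mechanism. Our Lemma 4 uses a two-party counterpart. Lemma 2 adapts the $\ell_\infty$ separator argument of Indyk (2001), with a sum-of-squares potential as in Diakonikolas, Kane and Stewart (2018). Rule (T4) is modeled on the elimination axiom of oriented matroids.

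## 5 Conclusion

We determined the error that remains after unlimited private collaboration, for every definable class of classifiers. For the standard classes on real-valued features, peers improve the exponent from $1/2$ to exactly $3/4$. Several questions remain. For linear classifiers, the dependence on the dimension lies between $p^{3/4}$ and $p^{5/4}$. We have not optimized the number of peers. Theorems 2 and 4 use extremely large domains, and the trade-off for features of bounded precision is open. Finally, we do not know which rates are possible for classes that are not tame.

# SUPPLEMENTARY MATERIAL

Section A proves the results of Section 2, and Section B those of Section 3.

## A Proofs of the Upper Bounds

### A.1 Proof of Proposition 1

Definable classes have finite VC dimension (Laskowski, 1992). We argue by induction on $p$, the case $p=0$ being trivial.

Write $x=(x',x_p)$. By uniform finiteness (van den Dries, 1998, Chapter 3), there is an integer $b$ such that every set $\{t:(x',t,\theta)\in A\}$ has at most $b$ boundary points. List them in increasing order as $g_1(x',\theta),\dots,g_b(x',\theta)$, padding with $+\infty$. These functions are definable. They cut the line into at most $2b+1$ points and open intervals, each inside or outside the set.

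The label of $x$ is therefore a fixed Boolean function of two kinds of tests:

- whether the $j$-th piece exists and lies inside the set;
- whether $x_p<g_j(x',\theta)$, and whether $x_p\le g_j(x',\theta)$.

Tests of the first kind are definable and depend only on $x'$, so they form tame classes by induction.

Suppose that a test of the second kind gives different answers at $x$ for parameters $\theta$ and $\theta'$. Its answer for $\theta$ is then positive exactly when $g_j(x',\theta)>g_j(x',\theta')$. These comparisons form a definable class on $\mathbb R^{p-1}$ with parameter $(\theta,\theta')$, which is tame by induction. We conclude by applying (T4) and then (T3). ∎

### A.2 Preliminary Lemmas

Let $\nu$ be the marginal of $\mu$ on $\mathcal X$. We write $\langle f,g\rangle=\mathbb E_\nu[fg]$ and $d(f,g)=\nu(f\ne g)=(1-\langle f,g\rangle)/2$. A subscript $U$ or $V$ denotes the empirical version of a quantity. We identify a classifier with its pattern when convenient.

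Let $\mathcal A$ be the union of the classes in the construction, and let $D\ge1$ bound its VC dimension. We may assume $s\ge5$. Put $\tau=C_0\sqrt{D\log s/s}$ for a large absolute constant $C_0$. We call $U\in\mathcal X^s$ *good* if, for all $f,g\in\mathcal A$,
$$|\langle f,g\rangle_U-\langle f,g\rangle|\le\tau,\qquad\text{and}\qquad f|_U=g|_U\ \Rightarrow\ d(f,g)\le\tau^2.\tag{1}$$

We use the standard absolute and relative VC inequalities (Boucheron, Bousquet and Lugosi, 2005, Sections 3 and 5.1). Applied to the sets $\{f\ne g\}$, they show that $U\sim\nu^s$ is good with probability at least $1-1/s$. Applied to the sets $\{(x,y):f(x)\ne y=g(x)\}$, they show that with probability at least $1-1/s$ over $V\sim\mu^s$, for all $f,g\in\mathcal A$,
$$\mathrm{err}_\mu(f)-\mathrm{err}_\mu(g)\le\mathrm{err}_V(f)-\mathrm{err}_V(g)+\tau\sqrt{d(f,g)}+\tau^2.\tag{2}$$

We now specify how the local rule of a word $R$ breaks ties. It minimizes $\mathrm{err}_V$ over $\{f\in\mathcal C:d_U(f,R(U))\le3w\}$, or over $\mathcal C$ if this set is empty. It takes the lexicographically first pattern on $U$ among the minimizers, and outputs any member of $\mathcal C$ with that pattern.

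**Lemma 1.** *Let $w\ge\tau$ and $f^\star\in\mathcal C$. Suppose that $d_U(f^\star,R(U))\le3w$ for every good $U$. Then the rule has expected error at most $\mathrm{err}_\mu(f^\star)+\tau\sqrt{7w}+2\tau^2+2/s$.*

*Proof.* Except with probability $2/s$, the sample $U$ is good and (2) holds. Then $f^\star$ is feasible, and every minimizer $f$ has $d_U(f,f^\star)\le6w$, hence $d(f,f^\star)\le7w$. Apply (2) to $f$ and $f^\star$. By (1), passing to another classifier with the same pattern costs at most $\tau^2$. ∎

The next lemma finds all clusters of a distribution from approximate probabilities. A *cube* is a closed $\ell_\infty$ ball.

**Lemma 2.** *Let $Q$ be a distribution on $[-1,1]^M$ and let $\sigma,\kappa\in(0,1]$. Call a cube of radius $\sigma$ heavy if its mass is at least $\kappa$. Suppose that we can estimate the mass of any set to within $\xi=\kappa^2/(1000M)$. Then $\mathrm{poly}(M,1/\sigma,1/\kappa)$ estimates suffice to list at most $60M/\kappa^2$ points such that the center of every heavy cube is within $\rho=O(\sigma\log\log(M+16))$ of a listed point.*

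*Proof.* Let $r$ be the least nonnegative integer with $0.6^{2^r}\le1/(4M)$, and let $\Gamma=3\sigma\mathbb Z\cap[-4,4]$. We maintain a collection of regions, initially $\{\mathbb R^M\}$, and process regions until none remains.

A region $A$ is discarded if its estimated mass is below $3\kappa/4$. Otherwise $Q(A)\ge\kappa/2$, so we can estimate probabilities under the conditional law $Q_A$ to within $0.1$. For each coordinate $j$, let $z_j$ be the largest $t\in\Gamma$ for which the estimate of $Q_A(v_j<t)$ is at most $1/2$. We consider two kinds of moves:

- A *split* at a coordinate $j$ and $t\in\Gamma$ replaces $A$ by $A\cap\{v_j<t+3\sigma\}$ and $A\cap\{v_j\ge t\}$.
- A *removal* lists $z$ and removes from $A$ the cube of radius $3\sigma(r+1)$ around $z$.

We perform the move that minimizes the sum of squared estimated masses of the resulting regions.

We claim that some move makes the true sum of squares at most $(1-\frac1{10M})Q(A)^2$. Fix $j$ and put $a_i=Q_A(v_j\ge z_j+3\sigma(i+1))$, so that $a_0\le0.6$. If $a_{i+1}\ge\max\{a_i^2,\frac1{4M}\}$ for some $i$, the split at $t=z_j+3\sigma(i+1)$ works, because
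$$a_i^2+(1-a_{i+1})^2\le1-a_{i+1}(1-a_{i+1})\le1-\tfrac1{10M}.$$
Otherwise, induction gives $a_i\le\max\{0.6^{2^i},\frac1{4M}\}$, and so $a_r\le\frac1{4M}$. The same argument applies to the lower tails $Q_A(v_j<z_j-3\sigma i)$. If no split works, a union bound over the $2M$ tails shows that the removal takes away at least half the mass of $A$. This proves the claim.

The chosen move is within $8\xi$ of the best one. It therefore lowers the sum of squared masses of all regions by at least $\kappa^2/(40M)-8\xi\ge\kappa^2/(60M)$. That sum starts at $1$, which bounds the number of moves.

Finally, a region containing a heavy cube is never discarded. After a split, one of the two parts still contains the cube. After a removal, either the remaining region contains the cube, or the center of the cube is within $\rho=3\sigma(r+1)+\sigma$ of $z$. ∎

### A.3 Proof of Theorem 1

Each agent sends at most one randomized response, which proves the privacy claim. By Hoeffding's inequality, $O(q\log(qm)/(\epsilon\xi)^2)$ agents suffice to answer $q$ adaptive queries to within $\xi$, except with probability $1/m$. Below, $q$ and $1/\xi$ are polynomial in $m$. We assume that all answers are this accurate, and stop with an arbitrary rule if the query budget is exceeded. By adjusting $C$, we may assume that $m$ is large. We first treat the case $\mu_i=\mu$.

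**Dictionaries.** A *$w$-dictionary* for $\mathcal F$ is a list of words $R_j$ for which there exist *meanings* $f_j\in\mathcal F$ such that:

1. $d_U(R_j(U),f_j)\le w$ for every $j$ and every good $U$;
2. every $f\in\mathcal F$ satisfies $d(f,f_j)\le w$ for some $j$.

The meanings appear only in the analysis. We build, for each class of the construction, a dictionary of polynomial size with $\tau\le w\le\tau(\log\log m)^{O(1)}$.

For (T1), the only word is the pattern of the classifier. For (T2), we concatenate dictionaries. For (T3), we apply $B$ coordinatewise to every tuple of words, so that the sizes multiply and the accuracies add.

For (T4), let $R_1,\dots,R_M$ be a $w$-dictionary for $\mathcal H$ with meanings $\bar h_1,\dots,\bar h_M$. For $f\in\mathcal F$ and $\pi\in\mathcal F|_U$, define
$$\Phi(f)=(\langle f,\bar h_j\rangle)_{j\le M},\qquad\Phi_U(\pi)=(\langle\pi,R_j(U)\rangle_U)_{j\le M}.$$
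An agent can compute $\Phi_U$. With $\sigma=3w$, every good $U$ satisfies
$$\|\Phi_U(f|_U)-\Phi(f)\|_\infty\le2w+\tau\le\sigma.\tag{3}$$

Given $f,g\in\mathcal F$, the classifier $h$ provided by (T4) satisfies $\langle f-g,h\rangle=2d(f,g)$. Replacing $h$ by a meaning within distance $w$ changes this inner product by at most $4w$. Hence
$$d(f,g)\le\tfrac12\|\Phi(f)-\Phi(g)\|_\infty+2w.\tag{4}$$

Let $Q$ be the law of $\Phi_U(\pi)$ when $U\sim\nu^s$ and $\pi$ is uniform in $\mathcal F|_U$. The mass of any set under $Q$ is the mean of a query. By (3) and Sauer's lemma, for every $f\in\mathcal F$ the cube of radius $\sigma$ around $\Phi(f)$ has mass at least $\kappa=\frac12(s+1)^{-D}$. Lemma 2 thus lists polynomially many points $z$ such that every $\Phi(f)$ is within $\rho$ of one of them.

For a listed $z$, let $R_z(U)$ be the lexicographically first $\pi\in\mathcal F|_U$ minimizing $\|\Phi_U(\pi)-z\|_\infty$. We estimate to within $1/4$ the probability that this minimum is at most $\rho+\sigma$, and keep $z$ if the estimate is at least $1/2$.

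By (3), every $z$ within $\rho$ of some $\Phi(f)$ is kept. Conversely, if $z$ is kept, the event has probability at least $1/4>1/s$, so it occurs for some good $U$. By (3), there is then an $f_z\in\mathcal F$ with $\|\Phi(f_z)-z\|_\infty\le\rho+2\sigma$. We take $f_z$ as the meaning of $R_z$.

For any good $U$, the minimum is now at most $\rho+3\sigma$. So $R_z(U)$ is the pattern of some $g\in\mathcal F$ with $\|\Phi(g)-z\|_\infty\le\rho+4\sigma$. By (4) and (1),
$$d_U(R_z(U),f_z)\le\rho+3\sigma+2w+\tau/2\le\rho+4\sigma.$$
Also by (4), every $f\in\mathcal F$ is within $\rho+\sigma+2w$ of some $f_z$. The kept words therefore form a $(\rho+4\sigma)$-dictionary, and $\rho+4\sigma=O(w\log\log m)$. Since the construction has fixed length, this completes the induction.

**Selection.** Let $f^\star\in\mathcal C$ have excess error at most $1/m$. Some word $R$ of the last dictionary has a meaning within $w$ of $f^\star$, so $d_U(f^\star,R(U))\le3w$ for every good $U$. By Lemma 1, its rule has expected excess error
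$$O(\tau\sqrt w)=m^{-3/4}(\log m)^{3/4}(\log\log m)^{O(1)}=O(m^{-3/4}\log m).$$

The expected error of a rule is the mean of a query: train on $2s$ records and test on the next one. We estimate these means to within $1/m$ and select the smallest. The last $2s$ records of every agent are independent of the transcript, so the selected rule has the claimed error on them.

**Symmetries.** Write the records of agent $i$ as $(T_ix,y)$ with $(x,y)\sim\mu$. The samples $U$ and $T_iU$ have the same type, so every query of the dictionary step has the same law at all agents.

A local rule also chooses the same pattern on the transformed sample as on the original one. If it outputs $h_i$, then $h_i\circ T_i\in\mathcal C$ has this pattern on $U$, and $\mathrm{err}_{\mu_i}(h_i)=\mathrm{err}_\mu(h_i\circ T_i)$. By (1), the expected errors of a rule at any two agents differ by at most $\tau^2+1/s$. This adds $O(\log m/m)$ to the error of the selection step. ∎

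### A.4 Proof of Proposition 2

We use the classes $\mathcal L_j^\pm$, so that $D=p+1$. Let $U$ and $U'$ be good samples of the same type. We claim that if $f$ and $g$ lie in the same class $\mathcal L_j^\pm$ and $f|_{U'}=g|_U$, then $d(f,g)\le j\tau$.

For $j=0$ we have $f=g$. For $j\ge1$, let $h$ be given by (T4). It lies in a class of smaller index. Since the types agree, that class contains an $h'$ with $h'|_{U'}=h|_U$. Then $\langle g,h\rangle_U=\langle f,h'\rangle_{U'}$, and by (1) and induction,
$$2d(f,g)=\langle f,h\rangle-\langle g,h\rangle\le\langle f,h-h'\rangle+2\tau\le2d(h,h')+2\tau\le2j\tau.$$

There are finitely many types, hence finitely many words. We run the selection step on all of them, with $w=(p+1)\tau$. Given $f^\star\in\mathcal C$, consider a word that maps each type to $f^\star|_{U'}$ for a good $U'$ of that type, whenever one exists. For good $U$, the vector $R(U)$ is the pattern on $U$ of some $g$ in the same class $\mathcal L_j^\pm$ as $f^\star$. By the claim, $d_U(f^\star,R(U))\le w$.

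Lemma 1 now gives excess error $O(\sqrt p\,\tau^{3/2})$ when $\tau\le1$. The stated bound is trivial otherwise. ∎

## B Proofs of the Lower Bounds and the Trichotomy

### B.1 Private Protocols Cannot Compare Points Across Agents

We use the standard product structure of protocols. For any finite family of inputs, the transcript has a density $\prod_iq_i(z\mid S_i)$ with respect to a common measure. The factor $q_i$ collects the conditional densities of the messages of agent $i$. Moreover, given $Z=z$, the law of $h_1$ depends only on $z$ and $S_1$.

**Lemma 3.** *Consider an $(\epsilon,\delta)$-private protocol, and let $S_i$ and $S_i'$ differ in at most $N$ records. When the protocol runs on $S_i$ and any fixed other datasets,*
$$\Pr\big[q_i(Z\mid S_i)>2e^{N\epsilon}q_i(Z\mid S_i')\big]\le2Ne^{(N-1)\epsilon}\delta.$$

*Proof.* Let $a$ be this probability. The same set of transcripts has probability at most $a/(2e^{N\epsilon})$ when $S_i$ is replaced by $S_i'$. Applying the privacy inequality $N$ times gives $a\le a/2+Ne^{(N-1)\epsilon}\delta$. ∎

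Now let each point of the domain consist of a *position* in $\{1,\dots,\ell\}$ and a *mark* from a fixed finite set. A *configuration* $c$ consists of all $nm$ records and one test point, with pairwise distinct positions. Let $P(c)$ be the probability that $h_1$ labels the test point $+1$.

The *shape* of $c$ specifies all marks, all labels and the relative order of all positions. The *own shape* is its restriction to the records of agent 1 and the test point. The *peer shape* is its restriction to the other records.

**Lemma 4.** *Fix $n$, $m$, $\epsilon$, the set of marks, $L>nm$ and $\eta>0$. For all sufficiently large $\ell$, every $(\epsilon,\delta)$-private protocol admits a set $H$ of $L$ positions with the following property. Any configurations $c,c'$ in $H$ with the same own shape and the same peer shape satisfy*
$$|P(c)-P(c')|\le16nm^2\delta+\eta.$$

*Proof.* Put $\eta_0=\eta/(8nm^2)$, and let $J$ be a large integer depending on $\eta_0$ and $\epsilon$. A set of $nm+1$ positions carries exactly one configuration of each shape. Color the set by the vector of values $\lfloor P(c)/\eta_0\rfloor$ over all shapes.

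The number of colors depends neither on $\ell$ nor on the protocol. By Ramsey's theorem, for large $\ell$ there is a set of $L+2J$ positions on which every $P(c)$ is within $\eta_0$ of a number determined by the shape of $c$.

Consider two shapes that differ by exchanging two points adjacent in the order. One point belongs to an agent $i\ne1$, and the other belongs to agent 1 or is the test point. Let $P_0$ be the number attached to the shape in which the point of agent $i$ comes first, and $P_1$ the number attached to the other shape.

Within our set, place the remaining points so as to leave positions $t_1<t_1'<\dots<t_J<t_J'$ in the relevant gap. Let $c_{ab}$ be the configuration with the point of agent $i$ at $t_a$ and the other point at $t_b'$. Then $P(c_{ab})$ is within $\eta_0$ of $P_0$ if $a\le b$, and of $P_1$ if $a>b$. The product structure gives
$$P(c_{ab})=\int\alpha_a\,\beta_b\,g_b\,d\Lambda.$$
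Here $\alpha_a$ and $\beta_b$ are the factors of agents $i$ and $1$, the function $g_b\in[0,1]$ is the conditional probability of predicting $+1$, and $\Lambda$ absorbs the other factors.

With the convention $0/0=0$, define
$$u_a=\frac{\alpha_a}{\alpha_1}\mathbf 1\{\alpha_a\le2e^\epsilon\alpha_1\},\qquad v_b=g_b\frac{\beta_b}{\beta_1}\mathbf 1\{\beta_b\le2e^\epsilon\beta_1\}.$$
The measure $\alpha_1\beta_1\,d\Lambda$ is a probability measure, and these functions have norm at most $2e^\epsilon$ in its $L^2$ space. Applying Lemma 3 to both agents gives $|P(c_{ab})-\langle u_a,v_b\rangle|\le4\delta$.

Hilbert's inequality states that the matrix with zero diagonal and entries $1/(b-a)$ has operator norm at most $\pi$ (Hardy, Littlewood and Pólya, 1952). Applying it in each coordinate of an orthonormal basis, we obtain
$$\Big|\sum_{a<b}\frac{\langle u_a,v_b\rangle-\langle u_b,v_a\rangle}{b-a}\Big|\le4\pi e^{2\epsilon}J.$$
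Every numerator is within $8\delta+2\eta_0$ of $P_0-P_1$, and $\sum_{a<b}1/(b-a)\ge J(\ln J-1)$. For $J$ large enough, it follows that $|P_0-P_1|\le8\delta+3\eta_0$.

Two shapes with the same own and peer shapes are connected by at most $(n-1)m(m+1)\le2nm^2$ such exchanges. Hence
$$|P(c)-P(c')|\le2nm^2(8\delta+3\eta_0)+2\eta_0\le16nm^2\delta+\eta.$$
Any $L$ positions of our set can serve as $H$. ∎

For a given own shape and peer shape, the *separated configuration* uses the first $nm+1$ positions of $H$ and places all peer records first. We write $\bar P$ for the value of $P$ on it.

### B.2 Proof of Theorem 2

**A hard distribution for rank-based prediction.** Put
$$w=\frac1{8\sqrt{km}},\qquad\beta=\frac12\Big(\frac km\Big)^{1/4},\qquad r=2kw\le\frac14.$$
Divide $[0,1]$ into $k$ equal blocks with midpoints $c_1,\dots,c_k$. Let $f:[0,1]\to\{\pm1\}$ start at $-1$ and change sign at each midpoint. Under $\mu^0$, the point $u$ is uniform and $\mathbb E[y\mid u]=\beta f(u)$.

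Consider a randomized predictor that depends only on the labels of its sample and on the relative order of the sample and the test point. Let $e(u)$ be the probability that it disagrees with $f$ at $u$, given $m$ records from $\mu^0$. We claim that
$$\int_{c_j-w}^{c_j+w}e(u)\,du\ge\frac w2\qquad\text{for every }j.\tag{5}$$

Let $\varphi$ be the increasing bijection that is the identity outside block $j$, is affine on each half of the block, and sends $c_j$ to $c_j+w$. Let $\mu^j$ be the law of $(\varphi(u),y)$. Its marginal density is $1/(1+r)$ and $1/(1-r)$ on the images of the two halves. Its conditional label law differs from that of $\mu^0$ only on $(c_j,c_j+w)$. Since $\beta\le1/2$,
$$\mathrm{KL}(\mu^0\|\mu^j)=\frac{(1+r)\ln(1+r)+(1-r)\ln(1-r)}{2k}+w\beta\ln\frac{1+\beta}{1-\beta}\le\frac{r^2}k+3w\beta^2=\frac5{32m}.$$
By Pinsker's inequality, the two laws of an $m$-sample are within total variation distance $0.3$.

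Applying $\varphi$ to both the sample and the test point leaves the law of the prediction unchanged. For $u\in(c_j,c_j+w)$ we have $f(\varphi^{-1}u)=-f(u)$, so $e(u)+e(\varphi^{-1}u)\ge0.7$. On this interval, $\varphi^{-1}$ has slope $1/(1+r)$ and takes values in $(c_j-w,c_j)$. The integral in (5) is thus at least $0.7w/(1+r)\ge w/2$.

**Reduction.** Fix an admissible protocol. Restrict it to a long sequence of points that witnesses $k$-alternation, and identify these points with their positions. Apply Lemma 4 with a single mark, $\eta=0.04$, and $L$ a large multiple of $2k$. The bound of the lemma is then less than $1/8$.

Let $\mu$ be the image of $\mu^0$ when $u$ is replaced by the $\lceil Lu\rceil$-th element of $H$. The Bayes classifier of $\mu$ starts with $-1$ and changes sign $k$ times on $H$, so it is realized by $\mathcal C$.

Generate all records and a test point from $\mu^0$ in this way. Their positions are distinct except with probability $(nm+1)^2/L$. When they are distinct, $P$ is within $1/8$ of $\bar P$.

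The peer shape of the continuous samples is independent of the records of agent 1 and of the test point. Averaging $\bar P$ over it therefore defines a predictor to which (5) applies. Counting only test points in the $k$ disjoint intervals of (5), we find that $h_1$ disagrees with the Bayes classifier with probability at least
$$\frac{kw}2-\frac{2kw}8-\frac{(nm+1)^2}L.$$
The expected excess error equals $\beta$ times the disagreement probability. Since $\beta kw/4=\frac1{64}(k/m)^{3/4}$, taking $L$ large concludes the proof. ∎

### B.3 Proof of Theorem 3

Part (c) follows from Theorems 1 and 2.

**Part (a).** Given $\alpha>0$, draw with public coins a finite list whose approximation error and failure probability are at most $\alpha$. Estimate the error of each listed classifier by queries, and let all agents output the best. With enough agents, the expected excess error is $O(\alpha)$. As $\alpha$ is arbitrary, $\mathcal E_{\mathcal C}(m)=0$.

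**Upper bound in (b).** We use the global stability theorem of Bun, Livni and Moran (2020). For a class of finite Littlestone dimension, there are constants $C_1,c_1>0$ such that, for every $\alpha\in(0,1)$, some algorithm $G$ using at most $C_1/\alpha$ examples has the following property. For every realizable distribution, there is a fixed classifier of error at most $\alpha$ that $G$ outputs with probability at least $c_1$.

Let $m$ be large. Split the $s$ points $U$ into $\lceil c_1^{-1}\ln m\rceil$ blocks, and run $G$ on each block with each labeling realized by $\mathcal C$. By Sauer's lemma, this gives a list of at most $K=\mathrm{poly}(m)$ classifiers.

Let $f^\star\in\mathcal C$ have excess error at most $1/m$, and apply the theorem to $\nu$ labeled by $f^\star$. There is a fixed $h^\star$ with $d(h^\star,f^\star)=O(\log m/m)$ that belongs to the list with probability at least $1-1/m$.

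Let $\chi$ be a public pairwise independent hash of classifiers into $\{1,\dots,mK\}$. Rule $j$ outputs the first classifier in the list with hash value $j$, or a default if there is none. Rule $\chi(h^\star)$ outputs $h^\star$ except with probability $2/m$. Running the selection step on these rules gives the bound.

**Lower bound in (b).** We adapt the public data reduction of Alon, Bassily and Moran (2019). Suppose that an admissible protocol has expected excess error at most $1/(64m)$ for all $\mu$. We show that the representation dimension is finite.

Fix $x_0\in\mathcal X$. Given $f\in\mathcal C$ and $\nu$, let $\mu$ produce $(x,f(x))$ with $x\sim\nu$ with probability $1/(2m)$, and the dummy record $(x_0,f(x_0))$ otherwise. Then $\mathbb E[\nu(h_1\ne f)]\le1/32$.

Condition on agent 1 drawing only dummy records, which has probability at least $1/2$. By Markov's inequality, $\nu(h_1\ne f)\le1/4$ with conditional probability at least $3/4$.

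Every other agent draws $N_i\sim\mathrm{Bin}(m,\frac1{2m})$ records from $\nu$, and
$$\mathbb E\big[2N_ie^{(N_i-1)\epsilon}\big]=\Big(1+\frac{e^\epsilon-1}{2m}\Big)^{m-1}\le3.$$
By Lemma 3, outside an event of probability $3n\delta<1/4$, the transcript density is at most $(2e^m)^n$ times its density on the all-dummy input. A run on the all-dummy input therefore outputs an $h_1$ with $\nu(h_1\ne f)\le1/4$ with probability at least $\frac12(2e^m)^{-n}$.

That run depends on $f$ and $\nu$ only through $f(x_0)$. Collect the outputs of $\lceil4(2e^m)^n\rceil$ independent runs for each of the two labels of $x_0$. This random list succeeds with probability at least $1-e^{-2}>3/4$, so the representation dimension is finite. ∎

### B.4 Proof of Theorem 4

**The class.** For each $\ell$, let $G_\ell$ be a finite regular graph of degree $\Delta_\ell\ge\ell^3$ and girth greater than $2\ell$. We require all nontrivial eigenvalues of its random walk to have absolute value at most $\lambda_\ell=2/\sqrt{\Delta_\ell}$. Such graphs were constructed by Lubotzky, Phillips and Sarnak (1988).

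Let $\mathcal X$ be the disjoint union of their vertex sets. Let $\mathcal C$ consist of the $\pm1$ indicators of paths with at most $\ell$ vertices in $G_\ell$, over all $\ell$. If three vertices lie on one such path, the girth condition forces every such path through the outer two to contain the middle one. So the VC dimension is at most $2$.

**Two interchangeable paths.** Fix an $(\epsilon,0)$-private protocol. We derive from it a protocol on positions $t\le\ell$ and marks $b\in\{\pm1\}$. Public coins choose two independent stationary random walks $\gamma^+,\gamma^-$ with $\ell$ vertices in $G_\ell$. Each point $(t,b)$ is replaced by the vertex $\gamma^b_t$, and the original protocol is run. The derived protocol is $(\epsilon,0)$-private, so Lemma 4 provides $H$ and $\bar P$.

We claim that flipping all marks in the own shape changes $\bar P$ by at most $2\lambda_\ell e^{nm\epsilon}$. Let $\Pi_0$ be the transcript law of the original protocol on a fixed input $(S_i^0)$. By pure privacy and the product structure,
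$$\bar P=\mathbb E\langle u,v\rangle_{L^2(\Pi_0)},\qquad u=\prod_{i\ge2}\frac{q_i(\cdot\mid S_i)}{q_i(\cdot\mid S_i^0)},\qquad v=g\,\frac{q_1(\cdot\mid S_1)}{q_1(\cdot\mid S_1^0)}.$$
Here the expectation is over the walks, and $g$ is the conditional probability of predicting $+1$. We have $\|u\|\le e^{(n-1)m\epsilon}$ and $\|v\|\le e^{m\epsilon}$.

In a separated configuration, $u$ depends only on the walks up to some time, and $v$ only on the walks after that time. The pair of walks is a stationary reversible Markov chain whose nontrivial eigenvalues have absolute value at most $\lambda_\ell$. Conditioning on its states at that time and the next, we get
$$|\mathbb E\langle u,v\rangle-\langle\mathbb Eu,\mathbb Ev\rangle|\le\lambda_\ell e^{nm\epsilon}.$$
Flipping the marks exchanges the roles of the two walks in $v$, which leaves $\mathbb Ev$ unchanged. This proves the claim.

**The distribution.** Let $t\in H$ and $b\in\{\pm1\}$ be independent and uniform, and let $\mathbb E[y\mid t,b]=\beta b$ with $\beta=1/(4\sqrt m)$. Conditionally on all positions being distinct, the own shape $W$ and the peer shape are independent. Let $\psi(W)$ be the probability, averaged over the peer shape, that a prediction made according to $\bar P$ differs from the mark of the test point.

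Let $W'$ be $W$ with its marks flipped. The claim gives $\psi(W)+\psi(W')\ge1-2\lambda_\ell e^{nm\epsilon}$. The law of $W'$ is that of $W$ with $\beta$ replaced by $-\beta$. The divergence between these laws is at most $3m\beta^2=3/16$, so their total variation distance is less than $1/3$. Hence $\mathbb E\psi(W)\ge1/3-\lambda_\ell e^{nm\epsilon}$.

The actual classifier $h_1$ thus differs from the mark of the test point with probability at least
$$\frac13-\lambda_\ell e^{nm\epsilon}-\eta-\frac{(nm+1)^2}L.$$
The walks are disjoint simple paths except with probability $(2\ell)^2/\Delta_\ell\le4/\ell$. Choose $\eta$ small, $L$ large, and then $\ell$ large. For some pair of disjoint simple paths, the conditional probability that $h_1$ differs from the mark is then at least $1/4$.

Let $\mu$ be the law of $(\gamma^b_t,y)$ for this pair. Its Bayes classifier is the indicator of $\gamma^+$, which belongs to $\mathcal C$. The expected excess error is therefore at least $\beta/4=1/(16\sqrt m)$. ∎
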